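\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ty}{\mathtt{t}}
\newcommand{\sil}{\varnothing}
\newcommand{\Zh}{\hat{\mathsf{Z}}}
\newcommand{\rf}{\mathrm{ref}}

\title[Relative Performance and Reverse Hypercontractivity]{How much must we know to keep up with others?\\ Jump signals, relative performance and reverse hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor with relative risk aversion $\alpha\neq1$ and relative performance concern $\theta\in(0,1]$ competes with peers who trade the same assets under the same constraints. All receive private, conditionally independent signals about impending price shocks. We determine the smallest compensation per shock that leaves her as well off as in a reference economy without signals, in every multi-asset jump-diffusion market, for all power or logarithmic preferences of her peers, and in every equilibrium. This price is the logarithm of the best constant in a reverse hypercontractive inequality, optimized over Markov kernels from her signals to theirs. The result requires her signal laws to be dominated. It holds in the mean field game and in the game with $n>\theta(\alpha-1)$ equally informed peers. For $\alpha<1$, the price vanishes exactly under a Blackwell garbling condition; for $\alpha>1$ that condition no longer suffices. If $\alpha>1$ and everyone receives a Gaussian signal at every shock, the price against a continuum of equally informed peers vanishes if and only if her precision is at least $1+\theta(\alpha-1)$ times theirs. For $\theta=1$ we compute this Gaussian price in closed form.
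\end{abstract}

\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91A16, 62B15, 60E15
\item[Keywords] Relative performance, jump signals, comparison of experiments, reverse hypercontractivity
\end{description}

\tableofcontents

\section{Introduction}

An investor who is judged against her peers is exposed to their information. She cannot trade on their signals, but she is measured against the returns that these signals earn. Bank and Sedrakjan \cite{BS25} model this exposure by a game in which investors receive private signals just before prices jump and compare their wealth with a geometric average. They prove that equilibria exist and ask how much an investor should care about what others know. Their answer is numerical. For one stock with log-normal shocks, they compute certainty equivalents and trace the signal quality or frequency that restores parity with better informed peers.

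We give an exact answer to a worst-case form of this question. It depends only on the signals and on the investor's own risk aversion $\alpha\ne1$ and concern parameter $\theta\in(0,1]$. Suppose that her wealth is multiplied by $e^c$ at every shock. The \emph{price} $\Pi$ of her peers' information is the smallest $c$ for which she is then as well off as among copies of herself in a world without signals. We require this in every market, for all power or logarithmic preferences of the peers, and in every equilibrium. For $\theta=1$, a zero price means that she can always keep up: the certainty equivalent of her wealth, measured in units of the peer average, is at least one.

Our main result, Theorem~\ref{thm:main}, identifies this price. Let $P_s$ and $Q_s$ be the laws of her signal and of a peer's signal when the shock is in state $s$, and let the family $(P_s)$ be dominated. In the mean field game with $\theta=1$, the theorem reads
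\begin{equation}\label{eq:intro}
\Pi=\min_K\ \sup_{s,\,x}\ \log\frac{\exp\int\log x\,dQ_s}{\big(\int (Kx)^{1-\alpha}\,dP_s\big)^{1/(1-\alpha)}}.
\end{equation}
Here $x$ runs over positive functions of a peer's signal, and $K$ over Markov kernels from her signals to those of a peer that map silence to silence. An inequality which bounds the denominator in \eqref{eq:intro} from below by the numerator is called \emph{reverse hypercontractive}. The theorem also covers all $\theta\in(0,1]$, heterogeneously informed mean fields, and games with $n>\theta(\alpha-1)$ equally informed peers.

For $\alpha<1$ and $\theta=1$, the price vanishes exactly when her signal is more informative than a peer's in Blackwell's sense. For $\alpha>1$ this is not enough. The errors of the peers average out in the benchmark, whereas she bears her own. If she learns only that a shock is coming, the mean field price is $\theta$ times the Shannon capacity of the peers' signal. Against $n$ peers it is $\theta$ times a R\'enyi capacity.

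The formula can be evaluated for the Gaussian signals that underlie the case study of \cite{BS25}. Let $\alpha>1$, and consider a mean field with finitely many types $\ty$, of population shares $w_\ty$, signal probabilities $q_\ty>0$ and precisions $\tau_\ty$. The price is zero if and only if the investor never misses a signal, her precision $\tau$ exceeds every $\tau_\ty$, and
\[
\theta(\alpha-1)\sum_\ty w_\ty q_\ty\,\frac{\tau_\ty}{\tau-\tau_\ty}\le1
\]
(Theorem~\ref{thm:threshold}). Thus, if $\theta=1$ and the peers are equally informed and never miss a signal, \emph{she needs exactly $\alpha$ times their precision}. In that situation Theorem~\ref{thm:gauss} gives the price of any shortfall in precision in closed form. For markets with small shocks, Theorem~\ref{thm:small} locates the frontier between signal quality and signal quantity.

One half of the main theorem comes from an explicit strategy. The investor uses $K$ to guess what the others have seen, and holds the average of the portfolios they would choose. For the other half, a minimax argument produces a market and peer strategies that she cannot match, but these strategies need not be optimal for the peers. The main step is to modify them, together with the jump intensities, so that they become optimal while her disadvantage persists.

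Throughout, all investors have access to the same portfolios, and signals are independent given the shock. Our upper bounds hold in each such market, including the single-stock market of \cite[Section~4]{BS25} with common position limits. The matching lower bounds use, in general, several assets and peers with one particular risk aversion. For a prescribed market or prescribed peer preferences, the price is only an upper bound on the required compensation.

\bigskip

\textbf{Related literature.} Jump signals were introduced in \cite{BK22}. For relative performance criteria see \cite{ET15,LZ19}; we use the one from \cite{LZ19}. The closest work is \cite{BS25}, from which we take the game and the question. The recent papers \cite{SZ26,CT26} study relative performance when investors learn an unknown drift from a common price history, so that none of them is better informed than another.

Theorem~\ref{thm:main} is modelled on the randomization criteria of Blackwell \cite{Bla53} and Le Cam \cite{LC64}, and Lemma~\ref{lem:minimax} adapts their minimax argument. Such criteria are known for zero-sum games; see \cite{Pes08,HY20}. There, expected payoffs are linear in each player's signal law. The geometric benchmark destroys this linearity, and our peers pursue their own objectives.

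For a single investor, the value of information has been related to Shannon's information measures in \cite{Kel56,BC88,CGS13} and to R\'enyi's in \cite{BLP20}. Averaging portfolios to track a benchmark is the idea behind \cite{Cov91}. Maximal correlation and forward hypercontractivity arise in \cite{EC98,AGKN13}, which concern the growth rate that one logarithmic investor gains per bit of side information. Reverse hypercontractivity is due to Borell \cite{Bor82} and was developed in \cite{MOS13}. We know of no earlier link between it and relative performance.

\bigskip

Section~\ref{sec:model} describes the games and defines the price. Section~\ref{sec:price} proves the main theorem and draws its first consequences. Section~\ref{sec:gauss} treats Gaussian signals and discusses the economic implications.

\section{The Multi-Agent and the Mean Field Game}\label{sec:model}

We treat both games at once. One agent, called \emph{the investor}, faces $n\in\mathbb N\cup\{\infty\}$ \emph{peers}, where $n=\infty$ stands for the mean field. Subsection~\ref{sec:market} introduces signals, markets and strategies, and Subsection~\ref{sec:pref} defines the price. We fix a horizon $T>0$ and the investor's parameters $\alpha\in(0,\infty)\setminus\{1\}$ and $\theta\in(0,1]$, and put
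\[
\gamma:=\alpha-1,\qquad \beta:=\theta\gamma,\qquad p:=\beta/n\quad(p:=0\text{ if }n=\infty).
\]

\subsection{Markets and Jump Signals}\label{sec:market}

The signal structure stays fixed while the market varies, so we describe it first.

\medskip
\textbf{Signal Structure.} Let $\mathsf S$, $\mathsf Y$ and $\mathtt T$ be standard Borel spaces of states, signals and peer types. The space $\mathsf Y$ contains a point $\sil$ that means ``no signal''. At a shock in state $s$, the investor's signal has law $P_s$, and that of a peer of type $\ty$ has law $Q_s^\ty$; both are Markov kernels. Types have law $\mathbb T$.

We call the pair formed by a peer's type and signal her \emph{label}. On $\mathsf Z:=\mathtt T\times\mathsf Y$, the laws of a label at a shock and between shocks are
\[
Q_s(d\ty,dy):=\mathbb T(d\ty)\,Q^\ty_s(dy),\qquad Q_\circ:=\mathbb T\otimes\delta_\sil .
\]
The following assumption is in force throughout.

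\begin{assumption}\label{ass}
The laws $P_s$, $s\in\mathsf S$, are absolutely continuous with respect to one probability measure. If $n<\infty$, then there is a single type and $n>\beta$.
\end{assumption}

In particular $p<1$. For finite $n$, the peers may still differ in their preferences.

\medskip
\textbf{Market Model.} A \emph{market} consists of finitely many assets
\[
\frac{dS^k_t}{S^k_{t-}}=b_k\,dt+(\sigma\,dW_t)_k+\int_E\big(R_k(e)-1\big)N(dt,de),\qquad k=1,\dots,d,
\]
a measurable state map $e\mapsto s(e)\in\mathsf S$, and a nonempty compact convex set $\Phi\subset\{\varphi\in\R^d:\sum_k\varphi_k=1\}$ of portfolios. The coefficients $b$ and $\sigma$ are constant, and $W$ is a multidimensional Brownian motion. The independent Poisson random measure $N$ has intensity $dt\otimes\nu$ for a finite measure $\nu$ on a Polish space $E$. The map $R:E\to[0,\infty)^d$ is measurable, with $\varphi\cdot R(e)>0$ for all $\varphi\in\Phi$ and $e\in E$. The market has \emph{spread at most} $M\in(1,\infty]$ if
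\[
\varphi\cdot R(e)\le M\,\varphi'\cdot R(e)\qquad\text{for all }\varphi,\varphi'\in\Phi,\ e\in E.
\]
The choice $M=\infty$ imposes no restriction. We write $(t_i,e_i)$, $i\le N_T$, for the shocks up to time $T$, and $\mathcal F^0:=\sigma(W,N)$ for the common noise.

\medskip
\textbf{Strategies and Wealth.} At the $i$th shock, each agent's signal $y_i$ is generated from $s(e_i)$, her type and a uniform random variable that is independent of everything else. The filtration records $W$, $N$ and the uniform variables drawn so far. As in \cite{BK22,BS25}, an admissible strategy is a $\Phi$-valued field $\phi_t(y)$ that is measurable for the product of the predictable $\sigma$-field and the Borel sets of $\mathsf Y$. It is \emph{signal-driven} if it depends on $y$ only. With initial wealth normalized to one,
\begin{equation}\label{eq:wealth}
\log X^\phi_T=\int_0^T g(\phi_t(\sil))\,dt+\int_0^T\phi_t(\sil)^\top\sigma\,dW_t+\sum_{i\le N_T}\log\big(\phi_{t_i}(y_i)\cdot R(e_i)\big),
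\end{equation}
where $g(\varphi):=b\cdot\varphi-\frac12|\sigma^\top\varphi|^2$.

If $n<\infty$ and the peers use $\pi^1,\dots,\pi^n$, the investor's benchmark is $\bar X:=(\prod_jX^{\pi^j})^{1/n}$. If $n=\infty$, a representative peer draws an independent type from $\mathbb T$. Her strategy $\pi$ depends on this type, the common noise and her own uniform variables, and $\bar X_t:=\exp\E[\log X^\pi_t\mid\mathcal F^0]$. A signal-driven peer strategy is then a map $\pi:\mathsf Z\to\Phi$.

\subsection{Preferences, Equilibria and Compensation}\label{sec:pref}

Let $u_a(x):=x^{1-a}/(1-a)$ for $a\neq1$, let $u_1:=\log$, and write $u:=u_\alpha$. The investor maximizes $\E[u(X_T\bar X_T^{-\theta})]$. Each peer has a criterion of the same form, with her own risk aversion in $(0,\infty)$ and concern parameter in $[0,1]$. In the mean field these are measurable functions of her type.

Equilibria are of open-loop type, as in \cite{BS25}. For $n<\infty$, each of the $n+1$ agents plays a best response to the geometric average of the others. For $n=\infty$, the representative peer plays a best response to the benchmark she generates, on which the investor has no influence.

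Given the peers' strategies and $c\in\R$, we compare
\[
v(c):=\sup_{\phi\text{ admissible}}\E\big[u\big(e^{cN_T}X_T^\phi\bar X_T^{-\theta}\big)\big]
\qquad\text{with}\qquad
v^\rf:=\sup_{\varphi\in\Phi}\E\big[u\big((X_T^\varphi)^{1-\theta}\big)\big].
\]
Both are well defined because $u$ has constant sign. The reference value $v^\rf$ is the investor's utility when there are no signals and everybody holds the same, best, constant portfolio. For $\theta=1$ it is $u(1)$. We measure compensation per shock because the number of shocks can be scaled at will.

\begin{definition}
The \emph{price} $\Pi_M$ of the peers' information is the infimum of all $c\in\R$ such that $v(c)\ge v^\rf$ holds in every market of spread at most $M$, for all preferences of the peers and in every equilibrium. Here $\inf\emptyset:=\infty$.
\end{definition}

\section{The Price of What Others Know}\label{sec:price}

Subsection~\ref{sec:statement} states the main theorem. Subsections~\ref{sec:upper} and~\ref{sec:lower} prove its two halves. Subsection~\ref{sec:cons} relates it to Blackwell's order and to channel capacity.

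\subsection{A Reverse Hypercontractive Deficiency}\label{sec:statement}

For a positive function $x$ and a probability measure $Q$, write $Qx:=\int x\,dQ$ and
\[
\|x\|_{a,Q}:=\Big(\int x^a\,dQ\Big)^{1/a}\quad(a\ne0),\qquad \|x\|_{0,Q}:=\exp\int\log x\,dQ .
\]
These power means increase with $a$ and are concave in $x$ for $a\le1$.

We add one label $\dagger$, which will carry the reference portfolio. Put $\Zh:=\mathsf Z\cup\{\dagger\}$ and
\[
\hat Q_s:=\theta Q_s+(1-\theta)\delta_\dagger,\qquad s\in\mathsf S\cup\{\circ\}.
\]
Let $\mathcal K$ be the set of Markov kernels $K$ from $\mathsf Y$ to $\Zh$ with $K(\sil,\cdot)=\hat Q_\circ$. Let $\mathcal X_M$ be the set of bounded measurable functions $x$ on $\Zh$ with $\inf x>0$ and $\sup x\le M\inf x$. For such $x$, set
\[
G_s(x):=\|x\|_{p,Q_s}^{\theta}\,x(\dagger)^{1-\theta}.
\]
The functional $G_s$ is concave and homogeneous of degree one. Finally, define the \emph{deficiency}
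\begin{equation}\label{eq:def}
\Delta_M:=\inf_{K\in\mathcal K}\Delta_M(K),\qquad
\Delta_M(K):=\sup_{s\in\mathsf S,\ x\in\mathcal X_M}\log\frac{G_s(x)}{\|Kx\|_{1-\alpha,P_s}}\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, we have $\Pi_M=\Delta_M$ for every $M\in(1,\infty]$, and the infimum in \eqref{eq:def} is attained. More precisely, let $c\in\R$.
\begin{enumerate}
\item[(i)] Suppose $c\ge\Delta_M$. In any market of spread at most $M$, for any admissible strategies of the peers and any $\varphi\in\Phi$, the investor has an admissible strategy $\phi$ with
\[
\E\big[u\big(e^{cN_T}X_T^\phi\bar X_T^{-\theta}\big)\,\big|\,\mathcal F^0\big]\ge u\big((X_T^\varphi)^{1-\theta}\big)\quad\text{a.s.}
\]
It is signal-driven if the peers' strategies are.
\item[(ii)] Suppose $c<\Delta_M$, and let all peers have risk aversion $1-p$ and concern parameter $0$. Then there is a market of spread at most $M$ with a signal-driven equilibrium in which $v(c)<v^\rf$. This market has finitely many marks, $\sigma=0$ and no short sales. If $n=\infty$, it contains a riskless portfolio.
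\end{enumerate}
\end{theorem}

The equality $\Pi_M=\Delta_M$ follows from (i) and (ii). Note that (i) holds along almost every path of the market, and that it requires no optimality of the peers. So in the worst case, peers in equilibrium are as costly as peers who behave arbitrarily.

We begin with the attainment of the infimum and a finite certificate for $c<\Delta_M$. Put
\[
F_c(K;s,x):=\int u\Big(\frac{e^c\,Kx}{G_s(x)}\Big)dP_s-u(1).
\]
Then $\Delta_M(K)\le c$ if and only if $F_c(K;s,x)\ge0$ for all $s\in\mathsf S$ and $x\in\mathcal X_M$.

\begin{lemma}\label{lem:minimax}
The infimum in \eqref{eq:def} is attained. If $c<\Delta_M$, there are a finite set $E$, weights $\mu(e)>0$, states $s(e)$ and finitely valued functions $x^0_e\in\mathcal X_M$ such that
\begin{equation}\label{eq:cert}
\sup_{K\in\mathcal K}\ \sum_{e\in E}\mu(e)\,F_c(K;s(e),x^0_e)<0 .
\end{equation}
\end{lemma}

\begin{proof}
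As a standard Borel space, $\Zh$ carries a compact metric topology that generates its $\sigma$-field. Let $m$ be a probability measure that dominates all $P_s$ and charges $\sil$. Identify kernels that agree $m$-a.e., and give them the weakest topology for which $K\mapsto Kx\in L^2(m)$ is weakly continuous for every continuous $x$. This is the compact space of Young measures with values in $\Zh$, cf.\ \cite{Val90}. The set $\mathcal K$ is closed and convex in it.

For continuous $x\in\mathcal X_M$, the map $F_c(\cdot\,;s,x)$ is concave and upper semicontinuous. Indeed, $f\mapsto\int u(e^cf/G_s(x))\,dP_s$ is concave and norm continuous on $\{f\in L^2(m):\inf x\le f\le\sup x\}$, hence weakly upper semicontinuous.

Given $K$ and $s$, every $x\in\mathcal X_M$ is the $(Q_s+\delta_\dagger+P_sK)$-a.e.\ limit of continuous functions with values in $[\inf x,\sup x]$. By dominated convergence, $\Delta_M(K)\le c$ therefore holds as soon as $F_c(K;s,x)\ge0$ for all $s$ and all continuous $x\in\mathcal X_M$. So the sublevel sets of $\Delta_M(\cdot)$ are closed, and the infimum is attained.

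Let $\mu$ range over the finitely supported probability measures on pairs $(s,x)$ with $x\in\mathcal X_M$ continuous. Fan's theorem \cite{Fan53} permits the exchange of maximum and infimum for a function that is concave and upper semicontinuous on a compact convex set and convex in its other argument. Hence
\[
\inf_\mu\max_{K\in\mathcal K}\int F_c(K;\cdot)\,d\mu=\max_{K\in\mathcal K}\inf_\mu\int F_c(K;\cdot)\,d\mu .
\]
For $c<\Delta_M$ the right-hand side is negative, which gives \eqref{eq:cert} with continuous functions. Replace each of them by a uniformly close, finitely valued function with values in the same interval. This changes $F_c$ by an amount that is small uniformly in $K$.
\end{proof}

\subsection{Imitation Strategies}\label{sec:upper}

The investor treats $K(y,\cdot)$ as her guess of the distribution of labels, and she holds the corresponding average portfolio.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
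By Lemma~\ref{lem:minimax} there is $K\in\mathcal K$ with $\Delta_M(K)\le c$. For $n<\infty$, let $\pi_t:=\frac1n\sum_j\pi^j_t$. For $n=\infty$, let $\pi_t(\ty,y)$ be the representative peer's strategy integrated over her uniform variables. By \eqref{eq:wealth}, the stochastic Fubini theorem and the concavity of $g$ and $\log$, this integration can only increase $\bar X_T$. So for $n=\infty$ we may assume that the peers use $\pi$. In both cases, set $\pi_t(\dagger):=\varphi$ and
\[
\phi_t(y):=\int_{\Zh}\pi_t(z)\,K(y,dz).
\]
This strategy is admissible because $\Phi$ is compact and convex. Consider
\[
\xi:=\frac{e^{cN_T}X_T^\phi}{\bar X_T^{\theta}\,(X_T^\varphi)^{1-\theta}} .
\]
We have $\phi_t(\sil)=\theta Q_\circ\pi_t+(1-\theta)\varphi$, and $Q_\circ\pi_t$ is the peers' average position between shocks. Hence the Brownian integrals cancel in $\log\xi$, and the $dt$-terms have a nonnegative sum because $g$ is concave. With $x_i:=\pi_{t_i}\cdot R(e_i)\in\mathcal X_M$ and $J_i:=\bar X_{t_i}/\bar X_{t_i-}$, it follows that
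\[
\xi\ge\prod_{i\le N_T}\xi_i,\qquad \xi_i:=\frac{e^c\,Kx_i(y_i)}{J_i^\theta\,x_i(\dagger)^{1-\theta}} .
\]

Condition on $\mathcal F^0$ and on the uniform variables of the shocks before the $i$th. This fixes $x_i$ and $s=s(e_i)$. For $n=\infty$ we have $J_i=\|x_i\|_{0,Q_s}$. For $n<\infty$ the signals are conditionally independent, so the conditional power mean of order $\beta$ of $J_i$ is
\[
\prod_{j=1}^n\big\|\pi^j_{t_i}\cdot R(e_i)\big\|_{p,Q_s}^{1/n}\le\frac1n\sum_{j=1}^n\big\|\pi^j_{t_i}\cdot R(e_i)\big\|_{p,Q_s}\le\|x_i\|_{p,Q_s}.
\]
Since $y_i$ and $J_i$ are conditionally independent, the conditional power mean of order $1-\alpha$ of $\xi_i$ is in both cases at least
\[
e^c\,\|Kx_i\|_{1-\alpha,P_s}/G_s(x_i)\ge1 .
\]
Conditioning successively, from the last shock to the first, gives $\E[u(\xi)\mid\mathcal F^0]\ge u(1)$. Multiplication by the $\mathcal F^0$-measurable factor $(X_T^\varphi)^{(1-\theta)(1-\alpha)}$ proves the claim.
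\end{proof}

\subsection{Construction of Worst-Case Equilibria}\label{sec:lower}

Call a market \emph{elementary} if $E$ is finite, $\sigma=0$ and $\Phi$ is the unit simplex. In such markets the verification argument of \cite{BK22,BS25} takes a simple form.

\begin{lemma}\label{lem:verif}
In an elementary market, let all peers use the signal-driven strategy $\pi$, and put $x_e:=\pi\cdot R(e)$. For measurable $\phi:\mathsf Y\to\Phi$ and for $\varphi\in\Phi$, let
\begin{align*}
H(\phi)&:=b\cdot\big(\phi(\sil)-\theta Q_\circ\pi\big)+\sum_e\nu(e)\bigg[\int u\bigg(\frac{e^c\,\phi\cdot R(e)}{\|x_e\|^\theta_{p,Q_{s(e)}}}\bigg)dP_{s(e)}-u(1)\bigg],\\
H^\rf(\varphi)&:=(1-\theta)\,b\cdot\varphi+\sum_e\nu(e)\big[u\big((\varphi\cdot R(e))^{1-\theta}\big)-u(1)\big].
\end{align*}
Then $v(c)=u(e^{T\sup H})$, any maximizer of $H$ is an optimal strategy, and $v^\rf=u(e^{T\sup H^\rf})$. For peers with risk aversion $1-p$ and concern parameter $0$, any maximizer of
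\[
H^{\mathrm{peer}}(\pi):=b\cdot Q_\circ\pi+\sum_e\nu(e)\Big[\int u_{1-p}(\pi\cdot R(e))\,dQ_{s(e)}-u_{1-p}(1)\Big]
\]
over measurable $\pi:\mathsf Z\to\Phi$ is optimal among all admissible strategies.
\end{lemma}

\begin{proof}
For admissible $\phi$, put $\Xi_t:=(e^{cN_t}X_t^\phi\bar X_t^{-\theta})^{-\gamma}$. Compensating the jumps shows that $\Xi$ has drift $-\gamma H(\phi_t)\Xi_t$. So $\Xi_t\exp(\gamma\int_0^tH(\phi_{t'})\,dt')$ is a local martingale. It is bounded by $Ce^{CN_T}$ for some constant $C$, hence a martingale. Since $u(x)=-x^{-\gamma}/\gamma$, the expected utility of $\phi$ is at most $u(e^{T\sup H})$ for either sign of $\gamma$. It equals $u(e^{TH(\phi)})$ if $\phi$ is signal-driven.

The same computation applies to $(X^\varphi)^{1-\theta}$ and, for $n<\infty$, to a peer's wealth. For $n=\infty$ the peers have logarithmic utility, and \eqref{eq:wealth} gives $\E[\log X_T^\pi]=\E\int_0^TH^{\mathrm{peer}}(\pi_t)\,dt$.
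\end{proof}

The construction rests on a separation of variables. For weights $\lambda(e)>0$ and measurable maps $\phi:\mathsf Y\to\Phi$ and $\pi:\Zh\to\Phi$, define
\begin{align*}
A(\phi)&:=b\cdot\phi(\sil)+\sum_e\lambda(e)\int u\big(e^c\phi\cdot R(e)\big)\,dP_{s(e)},\\
B(\pi)&:=b\cdot\hat Q_\circ\pi+\sum_e\lambda(e)\,u\big(G_{s(e)}(\pi\cdot R(e))\big).
\end{align*}
If the peers use $\pi$, the homogeneity of $u$ gives
\begin{equation}\label{eq:sep}
H(\phi)-H^\rf(\pi(\dagger))=A(\phi)-B(\pi)\qquad\text{when}\quad \nu(e)=\lambda(e)\,\|\pi\cdot R(e)\|_{p,Q_{s(e)}}^{-\beta}.
\end{equation}
We will keep $\lambda$ fixed and let the intensities $\nu$ vary with $\pi$. Maximizing $B$ then widens the investor's deficit, and it also makes $\pi$ optimal for the peers.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
\emph{Step 1: the assets.} Take $E$, $\mu$, $s(e)$ and $x_e^0$ from Lemma~\ref{lem:minimax}. Partition $\Zh$ into nonempty measurable sets $C_1,\dots,C_d$ on which all $x^0_e$ are constant. Let $R_k(e)$ be the value of $x^0_e$ on $C_k$, and let $\Phi$ be the unit simplex. The spread is at most $M$. Let $\pi^0$ equal the $k$th unit vector on $C_k$, so that $\pi^0\cdot R(e)=x_e^0$, and put $\lambda(e):=\mu(e)G_{s(e)}(x^0_e)^\gamma$.

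Every $\phi:\mathsf Y\to\Phi$ with $\phi(\sil)=\hat Q_\circ\pi^0$ has the form $K\pi^0$ for some $K\in\mathcal K$. Indeed, choose $z_k\in C_k$ and let $K(y,\cdot):=\sum_k\phi_k(y)\delta_{z_k}$ for $y\ne\sil$. Whatever the drift $b$, inequality \eqref{eq:cert} therefore yields
\[
\sup\{A(\phi):\phi(\sil)=\hat Q_\circ\pi^0\}<B(\pi^0).
\]

\emph{Step 2: the drift.} The position $\varphi=\phi(\sil)$ enters $A(\phi)$ only through the summand $b\cdot\varphi+f(\varphi)$, where
\[
f(\varphi):=\sum_e\lambda(e)\,P_{s(e)}(\{\sil\})\,u\big(e^c\varphi\cdot R(e)\big)
\]
is concave and smooth near $\Phi$. Choose $b:=-\nabla f(\hat Q_\circ\pi^0)$. Then this summand is maximal at $\hat Q_\circ\pi^0$. Thus $\sup A<B(\pi^0)$, without any constraint on $\phi(\sil)$.

\emph{Step 3: the peers' strategy.} The $\Phi$-valued maps form a weakly compact convex subset of $L^2(\delta_\dagger+Q_\circ+\sum_eQ_{s(e)};\R^d)$, on which $B$ is concave and norm continuous. So $B$ has a maximizer $\pi^\star$, and
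\begin{equation}\label{eq:gap}
\sup A<B(\pi^0)\le B(\pi^\star).
\end{equation}
Put $x_e:=\pi^\star\cdot R(e)$ and abbreviate $\|x_e\|:=\|x_e\|_{p,Q_{s(e)}}$.

\emph{Step 4: the intensities.} Replacing $(R(e),\lambda(e))$ by $(a_eR(e),a_e^\gamma\lambda(e))$, with $a_e>0$, changes neither $A$, nor $B$, nor the spread. We use this freedom to arrange
\begin{equation}\label{eq:norm}
x_e(\dagger)^{\gamma-\beta}\,\|x_e\|^{p}=1,\qquad e\in E.
\end{equation}
For $n<\infty$ this is possible because the left-hand side is homogeneous of degree $\gamma(1-\theta+\theta/n)\ne0$. For $n=\infty$ we arrange $x_e(\dagger)=1$, which implies \eqref{eq:norm} and makes the portfolio $\pi^\star(\dagger)$ riskless. Now set $\nu(e):=\lambda(e)\|x_e\|^{-\beta}$. This completes the market. If the peers use $\pi^\star$, then \eqref{eq:sep}, \eqref{eq:gap} and Lemma~\ref{lem:verif} give $v(c)<v^\rf$.

\emph{Step 5: equilibrium.} Let $\pi:\mathsf Z\to\Phi$ be measurable. Put $h:=\pi-\pi^\star$ on $\mathsf Z$ and $h(\dagger):=0$. The derivative of $B$ at $\pi^\star$ in direction $h$ is nonpositive. After division by $\theta$, this reads
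\[
b\cdot Q_\circ h+\sum_e\lambda(e)\,G_{s(e)}(x_e)^{-\gamma}\,\|x_e\|^{-p}\int x_e^{p-1}\,h\cdot R(e)\,dQ_{s(e)}\le0 .
\]
By \eqref{eq:norm}, the coefficient of the integral is $\nu(e)$. The left-hand side is thus the derivative of the concave functional $H^{\mathrm{peer}}$ at $\pi^\star$ in direction $h$. So $\pi^\star$ maximizes $H^{\mathrm{peer}}$. By Lemma~\ref{lem:verif} it is optimal for the peers, whatever the investor does.

Finally, $H$ has a maximizer for every level of compensation, including zero, by the argument of Step~3. This gives the investor a signal-driven best response and completes the equilibrium.
\end{proof}

\subsection{Blackwell's Order and Channel Capacity}\label{sec:cons}

Call $K\in\mathcal K$ a \emph{garbling} if $P_sK=\hat Q_s$ for all $s\in\mathsf S$. For $\theta=1$, a garbling exists exactly when the investor's signal dominates a peer's label in the sense of \cite{Bla53}, with ``no shock'' counted as a state. For $\theta<1$, it need only dominate a label that is revealed with probability $\theta$. We write $D_a$ for the R\'enyi divergence of order $a$, so that $D_1$ is relative entropy.

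\begin{corollary}\label{cor}
Let $M\in(1,\infty]$.
\begin{enumerate}
\item[(i)] $\Pi_M=0$ if and only if there is a garbling $K$ with
\begin{equation}\label{eq:rhc}
\|Kx\|_{1-\alpha,P_s}\ge G_s(x)\qquad\text{for all }s\in\mathsf S,\ x\in\mathcal X_M .
\end{equation}
If $\alpha<1$, every garbling satisfies \eqref{eq:rhc}.
\item[(ii)] Suppose the investor learns only that a shock is coming, that is, $P_s=\delta_{y_0}$ for all $s$ and some $y_0\ne\sil$. Then, with $\Lambda$ ranging over the probability measures on $\mathsf Z$,
\[
\Pi_\infty=\theta\,\inf_\Lambda\sup_{s\in\mathsf S}D_{1/(1-p)}(Q_s\|\Lambda).
\]
\item[(iii)] If $\alpha>1$, and if $P_s(\{\sil\})>0$ and $Q_s(\mathtt T\times\{\sil\})<1$ for some $s\in\mathsf S$, then $\Pi_\infty=\infty$.
\end{enumerate}
\end{corollary}

The min-max expression in (ii) is the capacity of the channel $s\mapsto Q_s$, written as an information radius; cf.\ \cite{Csi95}. It is Shannon's capacity for $n=\infty$, and R\'enyi's of order $n/(n-\beta)$ otherwise.

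\begin{proof}
(i) By Theorem~\ref{thm:main}, $\Pi_M=0$ if and only if \eqref{eq:rhc} holds for some $K\in\mathcal K$. Insert $x=1+\varepsilon f$ with $f$ bounded. The two sides agree at $\varepsilon=0$, so their derivatives agree there as well. This says $P_sKf=\hat Q_sf$, and $K$ is a garbling. If $\alpha<1$, then $p\le0$, and for any garbling Jensen's inequality gives
\[
\|Kx\|_{1-\alpha,P_s}\ge\|x\|_{1-\alpha,\hat Q_s}\ge\|x\|_{0,\hat Q_s}\ge G_s(x).
\]

(ii) Write $K(y_0,\cdot)=\varepsilon\Lambda+(1-\varepsilon)\delta_\dagger$. The choice $x(\dagger)=\Lambda x$ gives $G_s(x)/Kx(y_0)=(\|x\|_{p,Q_s}/\Lambda x)^\theta$. If $\varepsilon=\theta$, the inequality of arithmetic and geometric means shows that no other value of $x(\dagger)$ gives more. It remains to apply the variational formula
\[
\sup_x\log\frac{\|x\|_{p,Q}}{\Lambda x}=D_{1/(1-p)}(Q\|\Lambda),
\]
where $\log x$ ranges over the bounded measurable functions. This is the Donsker--Varadhan formula for $p=0$ and its R\'enyi analogue \cite{BDK21} otherwise.

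(iii) Let $x=1$ on $(\mathtt T\times\{\sil\})\cup\{\dagger\}$ and $x=L$ elsewhere. Every $K\in\mathcal K$ has $Kx(\sil)=1$, so $\|Kx\|_{1-\alpha,P_s}\le P_s(\{\sil\})^{-1/\gamma}$. Since $p\ge0$, we have $G_s(x)\to\infty$ as $L\to\infty$.
\end{proof}

\section{Gaussian Case Studies and Economic Discussion}\label{sec:gauss}

We now evaluate the price for Gaussian signals, assuming $\alpha>1$ throughout. Subsection~\ref{sec:gmodel} specifies the signals. Subsection~\ref{sec:parity} determines when the price vanishes, and Subsection~\ref{sec:closed} computes it for $\theta=1$ when no signals are missed. Subsection~\ref{sec:disc} interprets the results.

\subsection{Signals of Given Quality and Quantity}\label{sec:gmodel}

Let $\mathsf S=\R$ and $\mathsf Y=\R\cup\{\sil\}$, and let there be finitely many types, with shares $w_\ty>0$. Writing $\mathcal N(\text{mean},\text{variance})$ for the normal law, we take
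\[
P_s=q\,\mathcal N(s,1/\tau)+(1-q)\delta_\sil,\qquad Q^\ty_s=q_\ty\,\mathcal N(s,1/\tau_\ty)+(1-q_\ty)\delta_\sil,
\]
with signal probabilities $q,q_\ty\in(0,1]$ and precisions $\tau,\tau_\ty\in(0,\infty)$. These are the signals of \cite[Section~4]{BS25} before they are sorted into finitely many categories. The quality parameter $\rho$ used there corresponds to the precision $\rho^2/(1-\rho^2)$.

We use Borell's inequality \cite{Bor82} in the following form. If $(Y,Z)$ is jointly Gaussian and $p'<p<1$, then for all measurable $f$ with $\inf f>0$,
\begin{equation}\label{eq:borell}
\operatorname{corr}(Y,Z)^2\le\frac{1-p}{1-p'}\quad\Longrightarrow\quad\big\|\E[f(Z)\mid Y]\big\|_{p'}\ge\|f(Z)\|_p .
\end{equation}

\begin{lemma}\label{lem:garble}
A garbling exists if and only if $q\ge q_\ty$ and $\tau\ge\tau_\ty$ for all $\ty$. It is then unique up to Lebesgue null sets. With $x_\ty:=x(\ty,\cdot)|_\R$ and $K_\ty(y,\cdot):=\mathcal N(y,1/\tau_\ty-1/\tau)$, it is given for $y\in\R$ by
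\begin{equation}\label{eq:garble}
Kx(y)=(1-\theta)x(\dagger)+\theta\sum_\ty w_\ty\Big[\frac{q_\ty}q\,K_\ty x_\ty(y)+\Big(1-\frac{q_\ty}q\Big)x(\ty,\sil)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Under the stated inequalities, \eqref{eq:garble} defines a garbling by direct computation. Conversely, let $K$ be a garbling. A bounded function is determined a.e.\ by its integrals against $\mathcal N(s,1/\tau)$, $s\in\R$. This gives uniqueness. It also shows that, for a.e.\ $y\in\R$,
\[
K(y,\{(\ty,\sil)\})=\theta w_\ty(1-q_\ty/q),\qquad K(y,\{\ty\}\times\R)=\theta w_\ty q_\ty/q .
\]
The first identity forces $q\ge q_\ty$. By the second, the normalized restriction of $K$ to $\{\ty\}\times\R$ is a Markov kernel that takes $\mathcal N(s,1/\tau)$ to $\mathcal N(s,1/\tau_\ty)$ for all $s$. Kernels do not increase total variation distances, so $\tau\ge\tau_\ty$.
\end{proof}

\subsection{Parity Frontiers}\label{sec:parity}

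We first allow shocks of any size.

\begin{theorem}\label{thm:threshold}
Let $\alpha>1$. If $n<\infty$, assume that the single type has $q_\ty=1$. Then $\Pi_\infty=0$ if and only if $q=1$, $(1-p)\tau>\tau_\ty$ for all $\ty$, and
\begin{equation}\label{eq:threshold}
\theta(\alpha-1)\sum_\ty w_\ty q_\ty\,\frac{\tau_\ty}{(1-p)\tau-\tau_\ty}\le1 .
\end{equation}
In particular, for one type and $q=q_\ty=1$, the price vanishes if and only if
\[
\frac{\tau}{\tau_\ty}\ge\frac{1+\theta(\alpha-1)}{1-\theta(\alpha-1)/n}.
\]
\end{theorem}

\begin{proof}
Rescale so that $\tau=1$, and put $\gamma_\ty:=(1-p)/\tau_\ty-1$. Then \eqref{eq:threshold} reads $\sum_\ty\beta w_\ty q_\ty/\gamma_\ty\le1$. For both finite and infinite $n$,
\[
G_s(x)=C(x)\prod_\ty\|x_\ty\|_{p}^{\theta w_\ty q_\ty},\qquad C(x):=x(\dagger)^{1-\theta}\prod_\ty x(\ty,\sil)^{\theta w_\ty(1-q_\ty)},
\]
where $\|x_\ty\|_p$ is taken under $\mathcal N(s,1/\tau_\ty)$.

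Suppose the conditions hold, and let $K$ be given by \eqref{eq:garble}. The inequality of arithmetic and geometric means gives $Kx\ge C(x)\prod_\ty(K_\ty x_\ty)^{\theta w_\ty q_\ty}$ on $\R$. By \eqref{eq:threshold} and H\"older's inequality,
\[
\int\prod_\ty(K_\ty x_\ty)^{-\beta w_\ty q_\ty}\,dP_s\le\prod_\ty\|K_\ty x_\ty\|_{-\gamma_\ty,P_s}^{-\beta w_\ty q_\ty}.
\]
Under $P_s\otimes K_\ty$ the squared correlation is $\tau_\ty=(1-p)/(1+\gamma_\ty)$. So \eqref{eq:borell} gives $\|K_\ty x_\ty\|_{-\gamma_\ty,P_s}\ge\|x_\ty\|_p$, and \eqref{eq:rhc} follows.

Conversely, let $\Pi_\infty=0$. By Corollary~\ref{cor} and Lemma~\ref{lem:garble}, we have $q=1$, and the kernel \eqref{eq:garble} satisfies \eqref{eq:rhc}. Take $s=0$, $L>0$ and $h_\ty\ge0$. Let $x=1$ at $\dagger$ and at all labels $(\ty,\sil)$, and let
\[
x_\ty(z):=\exp\big(h_\ty(z+L)-\tfrac12h_\ty^2(1/\tau_\ty-1)\big).
\]
Then $K_\ty x_\ty(y)=e^{h_\ty(y+L)}$, so $Kx\le1$ on $(-\infty,-L]$. Moreover, $\log\|x_\ty\|_p=h_\ty L-\gamma_\ty h_\ty^2/2$. Applying \eqref{eq:rhc} to $\min(x,1/\varepsilon)+\varepsilon$ and letting $\varepsilon\downarrow0$ yields
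\[
\beta\sum_\ty w_\ty q_\ty\big(h_\ty L-\tfrac12\gamma_\ty h_\ty^2\big)\le-\log P_0\big((-\infty,-L]\big).
\]
If some $\gamma_\ty\le0$, the left-hand side is unbounded in $h_\ty$, which is impossible. So we may take $h_\ty=L/\gamma_\ty$. The right-hand side is asymptotic to $L^2/2$ as $L\to\infty$, and \eqref{eq:threshold} follows.
\end{proof}

\begin{remark}[One stock]
For $n=\infty$, $\theta=1$, one type and $q=q_\ty=1$, the threshold is $\tau\ge\alpha\tau_\ty$. A single stock already forces it. Take two equally frequent marks $e=\pm1$ with $s(e)=\varepsilon e$, $R(e)=(1+e/2,1-e/2)$, $b=0$, $\sigma=0$ and no short sales. An agent with risk aversion $a$, whose posterior mean of $e$ is $m$, gains expected utility $m^2/(2a)+O(|m|^3)$ from a shock. A signal $y$ of precision $\tau$ gives $m=\tanh(\varepsilon\tau y)$.

By symmetry, the benchmark of logarithmic peers jumps at either mark by the same factor $\exp(\varepsilon^2\tau_\ty/2+o(\varepsilon^2))$. The investor's best certainty equivalent per shock is $\exp(\varepsilon^2\tau/(2\alpha)+o(\varepsilon^2))$. If $\tau<\alpha\tau_\ty$, Lemma~\ref{lem:verif} therefore gives $v(0)<v^\rf$ for small $\varepsilon$. Dividing $R(e)$ by $R_1(e)$ turns the first asset into a bank account, and changes neither the peers' choices nor $X/\bar X$.
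\end{remark}

When shocks are small, the investor can afford to miss some of them. If $q\ge q_\ty$ for all $\ty$, put
\[
\chi:=\theta\max\bigg\{\sum_\ty w_\ty\frac{q_\ty\tau_\ty}{q\tau},\ \ \frac{1-q}{q}\sum_\ty w_\ty\frac{q_\ty}{1-q_\ty}\bigg\},
\]
where the second entry is omitted if $q=1$.

\begin{theorem}\label{thm:small}
Let $\alpha>1$ and $n=\infty$. If $\Pi_M=0$ for some $M>1$, then $q\ge q_\ty$ and $\tau\ge\tau_\ty$ for all $\ty$, and $\alpha\chi\le1$. Conversely, if $q\ge q_\ty$ and $\tau\ge\tau_\ty$ for all $\ty$, and $\alpha\chi<1$, then $\Pi_M=0$ for all $M$ sufficiently close to $1$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor} and Lemma~\ref{lem:garble}, we only have to test \eqref{eq:rhc} for the kernel \eqref{eq:garble}. Here $G_s(x)=\|x\|_{0,\hat Q_s}$. By homogeneity, take $x=1+f$ with $\hat Q_sf=0$, so that $|f|\le M-1$ and $P_sKf=0$. As $\sup|f|\to0$, Taylor's formula gives, uniformly in $s$ and $f$,
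\begin{align*}
\log G_s(x)&=-\tfrac12\operatorname{Var}_{\hat Q_s}(f)\,\big(1+O(\sup|f|)\big),\\
\log\|Kx\|_{1-\alpha,P_s}&=-\tfrac\alpha2\operatorname{Var}_{P_s}(Kf)\,\big(1+O(\sup|f|)\big).
\end{align*}
Both claims follow once we show that $\chi$ is the squared norm of $K$ on centered $L^2$ functions. We compute it for the adjoint $K^*$, which is conditional expectation given the label under $P_s\otimes K$.

A centered function in $L^2(P_s)$ is the orthogonal sum of a multiple of $f_0:=1_\R-q$ and a centered function $f_1$ with $f_1(\sil)=0$. The function $K^*f_1$ vanishes at $\dagger$ and at the labels $(\ty,\sil)$. On $\{\ty\}\times\R$ it is a centered Gaussian conditional expectation with squared correlation $\tau_\ty/\tau$. Expanding $f_1$ in Hermite polynomials gives
\[
\|K^*f_1\|^2\le\theta\sum_\ty w_\ty\frac{q_\ty\tau_\ty}{q\tau}\,\|f_1\|^2,
\]
with equality for $f_1(y)=y-s$.

The function $K^*f_0$ equals $1-q$ on $\{\ty\}\times\R$, equals $-(1-q)q_\ty/(1-q_\ty)$ at $(\ty,\sil)$, and vanishes at $\dagger$. It is therefore orthogonal to $K^*f_1$. For $q<1$,
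\[
\|K^*f_0\|^2=\theta(1-q)^2\sum_\ty w_\ty\frac{q_\ty}{1-q_\ty},\qquad\|f_0\|^2=q(1-q),
\]
while $f_0=0$ a.s.\ for $q=1$. So the squared norm is $\chi$.
\end{proof}

\subsection{The Price in Closed Form}\label{sec:closed}

Below the threshold, the minimum in \eqref{eq:def} has to be taken over all kernels, and not only over garblings. For $\theta=1$ it can be found explicitly.

\begin{theorem}\label{thm:gauss}
Let $\alpha>1$, $\theta=1$ and $\alpha-1<n\le\infty$. Suppose there is one type and $q=q_\ty=1$, and put $r:=\tau/\tau_\ty$. Then
\begin{equation}\label{eq:gauss}
\Pi_\infty=\frac12\int_r^\infty\min\Big\{1,\ \frac{(\alpha-(1-p)h)^+}{\alpha-1+ph}\Big\}\,\frac{dh}h .
\end{equation}
In the mean field game this is
\[
\Pi_\infty=\begin{cases}
0,& r\ge\alpha,\\[1mm]
\dfrac{r-\alpha+\alpha\log(\alpha/r)}{2(\alpha-1)},&1\le r\le\alpha,\\[3mm]
\dfrac12\log\dfrac1r+\dfrac{\alpha\log\alpha}{2(\alpha-1)}-\dfrac12,& r\le1 .
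\end{cases}
\]
\end{theorem}

The upper bound uses a Gaussian kernel, for which Gaussian test functions are extremal. This is an instance of a general principle \cite{BW22}; we derive it directly from \eqref{eq:borell}. The lower bound shows that no other kernel does better.

\begin{proof}
Put $r^*:=\alpha/(1-p)$. For $r\ge r^*$ the claim is contained in Theorem~\ref{thm:threshold}, so let $r<r^*$. Rescale so that $P_s=\mathcal N(s,1)$ and $Q_s=\mathcal N(s,r)$. Define
\[
\kappa:=r/r^*\in(0,1),\qquad a:=\gamma+pr+(1-r)^+,\qquad \ell:=\frac{\kappa a}{1-\kappa},
\]
and let $K(y,\cdot):=\mathcal N(y,a)$ and $x_*(z):=e^{-z^2/(2\ell)}$. Then $Kx_*(y)=\sqrt\kappa\,e^{-y^2/(2(\ell+a))}$. We show that $\Delta_\infty$ equals
\[
\Gamma:=\log\frac{\|x_*\|_{p,Q_0}}{\|Kx_*\|_{-\gamma,P_0}} .
\]

\emph{Step 1: upper bound.} By translation invariance it suffices to consider $s=0$. Tilt $P_0$ by $(Kx_*)^{-\gamma}$, $Q_0$ by $x_*^p$, and $K(y,\cdot)$ by $x_*$. After normalization this gives $\tilde P=\mathcal N(0,V)$, $\tilde Q=\mathcal N(0,V')$ and $\tilde K(y,\cdot)=\mathcal N(\kappa y,\kappa a)$, where
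\[
\frac1V=1-\frac\gamma{\ell+a}>0,\qquad\frac1{V'}=\frac1r+\frac p\ell .
\]
For $x=x_*f$ we have
\[
\frac{\|x\|_{p,Q_0}}{\|Kx\|_{-\gamma,P_0}}=e^\Gamma\,\frac{\|f\|_{p,\tilde Q}}{\|\tilde Kf\|_{-\gamma,\tilde P}} .
\]
If $r\le1$, then $a=\alpha(1-\kappa)$ and $\ell=\alpha\kappa=(1-p)r$, so $V=\alpha$ and $V'=\kappa V$. If $r\ge1$, the identity $pr+\gamma\kappa=r-\kappa$ gives $V=a/(r-\kappa)$ and $V'=r\kappa V$. In both cases $V'=\kappa^2V+\kappa a$, that is, $\tilde P\tilde K=\tilde Q$. The squared correlation under $\tilde P\otimes\tilde K$ is
\[
\frac{\kappa^2V}{V'}=\frac{\min(r,1)}{r^*}\le\frac{1-p}{1+\gamma}.
\]
By \eqref{eq:borell}, $\|\tilde Kf\|_{-\gamma,\tilde P}\ge\|f\|_{p,\tilde Q}$. Hence $\Delta_\infty\le\Delta_\infty(K)\le\Gamma$.

\emph{Step 2: lower bound.} Let $K'\in\mathcal K$ have $c:=\Delta_\infty(K')<\infty$. For $\eta\in\R$, let $x_\eta:=x_*(\cdot-\eta)$, extended by zero to the two labels outside $\R$. Put $Y(y,\eta):=K'x_\eta(y)$. By Tonelli's theorem,
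\begin{equation}\label{eq:budget}
\int_\R Y(y,\eta)\,d\eta\le I:=\int_\R x_*(z)\,dz=\int_\R Kx_*(z)\,dz .
\end{equation}
Test $K'$ with $x_\eta+\varepsilon$ in the state $s=\eta-\zeta$, and let $\varepsilon\downarrow0$. A Gaussian integration of $x_\eta$ gives
\begin{equation}\label{eq:test}
\|x_*\|_{p,Q_0}^\gamma\exp\Big(-\frac{\gamma\zeta^2}{2(\ell+pr)}\Big)\int Y(y,\eta)^{-\gamma}\,P_{\eta-\zeta}(dy)\le e^{\gamma c}.
\end{equation}

We average \eqref{eq:test} over $\zeta$ with a law $\Lambda$, chosen as follows. Put $\varsigma:=(\ell+a)/\alpha-1$. If $r\le1$, then $\varsigma=0$, and we take $\Lambda:=\delta_0$. If $r>1$, then
\[
0<\frac{r-1}{\alpha(1-\kappa)}=\varsigma=\frac{\ell+pr-1}\alpha<\frac{\ell+pr}\gamma .
\]
So there is a centered normal law $\Lambda$ whose tilt by the exponential factor in \eqref{eq:test} has variance $\varsigma$. In both cases, the averaged weight of $y-\eta$ is proportional to a centered normal density of variance $1+\varsigma=(\ell+a)/\alpha$, and hence to $(Kx_*)^\alpha$. With $Y_*(y,\eta):=Kx_*(y-\eta)$ and a constant $C>0$ that depends on neither $K'$ nor $\eta$, the averaged inequality reads
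\begin{equation}\label{eq:avg}
C\int_\R Y_*(y,\eta)^\alpha\,Y(y,\eta)^{-\gamma}\,dy\le e^{\gamma c}.
\end{equation}

To find $C$, evaluate the left-hand sides of \eqref{eq:test} and \eqref{eq:avg} at $Y=Y_*$. We have
\[
\int Y_*(y,\eta)^{-\gamma}P_{\eta-\zeta}(dy)=\|Kx_*\|_{-\gamma,P_0}^{-\gamma}\exp\Big(\frac{\gamma\zeta^2}{2(\ell+a-\gamma)}\Big),
\]
and $a-\gamma=pr$ when $r>1$. So in both cases the left-hand side of \eqref{eq:test} equals $e^{\gamma\Gamma}$ for $\Lambda$-a.e.\ $\zeta$. That of \eqref{eq:avg} equals $CI$. Thus $CI=e^{\gamma\Gamma}$.

By convexity, $Y_*^\alpha Y^{-\gamma}\ge\alpha Y_*-\gamma Y$. Restrict the integral in \eqref{eq:avg} to $|y|\le L$, average over $|\eta|\le L$, and use \eqref{eq:budget}. This yields
\[
e^{\gamma c}\ge C\Big(\frac\alpha{2L}\int_{-L}^L\int_{-L}^LKx_*(y-\eta)\,dy\,d\eta-\gamma I\Big)\ \xrightarrow[L\to\infty]{}\ C(\alpha-\gamma)I=e^{\gamma\Gamma}.
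\]
Hence $\Pi_\infty=\Delta_\infty=\Gamma$.

\emph{Step 3: evaluation.} In this step, expressions containing $1/p$ are read as limits when $p=0$. Gaussian integration gives
\[
2\Gamma=\frac1\gamma\log V-\log\kappa-\frac1p\log\Big(1+\frac{pr}\ell\Big),
\]
which is continuous in $r\in(0,r^*)$. For $r\le1$, neither $V$ nor $r/\ell$ depends on $r$, so $2\,d\Gamma/dr=-1/r$. For $r\ge1$ we have $(1+pr/\ell)^{-1}=\kappa V=(\gamma+pr)/(\gamma+pr^*)$. Therefore
\[
2\Gamma=\Big(\frac1\gamma+\frac1p\Big)\log\frac{\gamma+pr}{\gamma+pr^*}-\frac\alpha\gamma\log\frac r{r^*},\qquad
2\,\frac{d\Gamma}{dr}=-\frac{\alpha-(1-p)r}{r(\gamma+pr)} .
\]
Since $\Gamma\to0$ as $r\uparrow r^*$, integration gives \eqref{eq:gauss}.
\end{proof}

\subsection{Economic Implications}\label{sec:disc}

We close by reading the results for $n=\infty$, $\alpha=2$ and $\theta=1$, the reference parameters of \cite{BS25}. Our figures are worst cases over markets and peer preferences, measured against an economy without signals. They are not estimates of the certainty equivalents in \cite{BS25}, which compare two equilibria with signals in one market.

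\medskip
\textbf{What does it cost to know only as much as the others?} Suppose that nobody misses a signal and that everybody has the same precision. By Theorem~\ref{thm:gauss}, the investor needs a factor $e^{\Pi_\infty}=2/\sqrt e\approx1.21$ per shock, however high that precision is. From there, each doubling of the peers' precision multiplies the factor by $\sqrt2$. Twice their precision removes the need for compensation. Against $n\ge2$ peers she needs $2n/(n-1)$ times their precision, because their average is then noisy too.

\medskip
\textbf{Does it matter how many peers are well informed?} In \eqref{eq:threshold}, a type's share and signal probability enter only through their product, and they enter linearly. Its precision enters through a term that blows up as it approaches the investor's own. A group with more precise signals than hers rules out a zero price, however small the group is.

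\medskip
\textbf{Can quality replace quantity?} Let the peers have signal probability $1/2$ and quality $\rho=1/2$, so that $\tau_\ty=1/3$. For small shocks, Theorem~\ref{thm:small} shows that a zero price requires $q\ge2/3$ and $q\tau\ge1/3$, and that the strict inequalities suffice. Quality and quantity thus substitute for each other only once her odds of receiving a signal are twice those of a peer. For shocks of arbitrary size, she needs $q=1$ and $\tau\ge1/2$, that is, quality at least $1/\sqrt3$. By Corollary~\ref{cor}\,(iii), no precision then makes up for a positive probability of missing a signal.

\end{document}
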